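# LOCALIZING CHANGE POINTS AT EVERY SCALE: IN-CONTEXT ADAPTATION WITHOUT IDENTIFYING THE MECHANISM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context change-point localization (ICCP) predicts the change point of a sequence of length $T$ from $k$ solved sequences that share its latent mechanism. Existing theory gives error $o_P(T)$ under smoothness and identifiability conditions. We prove an oracle inequality for the whole error distribution that needs neither condition. The oracle knows the mechanism of every pretraining and test prompt and runs an arbitrary training algorithm. For each mechanism, of prior mass $\alpha$, and simultaneously for every radius $r$, our predictor errs by more than $2r$ with probability at most a constant times the oracle's probability of erring by more than $r$, plus $O(\log(e/\alpha)/k)$, plus the probability that pretraining missed the mechanism. The remainder does not depend on $T$, so the predictor inherits the oracle's localization rate, including $O_P(1)$. The factor $2$ is optimal, and the result covers an unknown number of change points. We also obtain minimax rates without logarithmic gaps, and necessary and sufficient scaling conditions for consistency.

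## 1 INTRODUCTION

A change point can often be located to within a bounded number of observations, provided the statistic suits the kind of change. Anonymous (2027) proposed learning this choice in context. A Transformer is pretrained on $N$ prompts, each holding $p+1$ solved tasks from one of $K$ latent mechanisms. It then localizes a new sequence from $k\le p$ demonstrations. Their Theorem 4.5 bounds the normalized squared error by

$$\sum_i\alpha_i\mathcal R_T(\mathcal F_i)+Cp\left\{\varepsilon_{\rm app}^2+\sqrt{\frac{V_{\rm blk}\log(eN)}{N}}\right\}+10(K-1)e^{-c_{0,T}k}.\tag{1}$$

Here $\alpha_i$ and $\mathcal R_T(\mathcal F_i)$ are the prior mass and minimax risk of mechanism $i$. The term $\varepsilon_{\rm app}^2$ sums the representation and approximation errors, $V_{\rm blk}$ is the pseudo-dimension of the prompt-level loss class, and $c_{0,T}$ measures the separation between mechanisms. Their Theorem 4.7 deduces that $\hat\tau-\tau=o_P(T)$.

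That conclusion permits errors as large as $T/\log T$, and it requires $N\gg p^2V_{\rm blk}$. We ask whether an in-context predictor can localize each mechanism at that mechanism's own rate, and how much data this takes. Our contributions are:

1. **An oracle inequality at every radius** (Theorem 4.3, the main result). It holds for each mechanism separately and for any training algorithm, assuming only that tasks are conditionally i.i.d. It also covers detection and multiple change points, the two extensions left open by Anonymous (2027).
2. **A sharper form of (1)** (Theorem 4.4 and Corollary 4.5). The factor $p$ disappears, the capacity term decays like $1/(Np)$ up to a logarithm, and no separation is needed.
3. **Optimal rates** (Theorem 4.6 and Corollary 4.7). Relative consistency is upgraded to the oracle's absolute rate. Lower bounds show that our scaling conditions are necessary even for relative consistency.

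Section 3 defines the predictor and Section 4 states the results. Section 5 treats a Gaussian example. The appendices contain the proofs.

## 2 RELATED WORK

**Change-point analysis.** A detectable mean shift of size $\Delta$ has optimal localization error of order $\Delta^{-2}$, whatever the sequence length (Verzelen et al., 2023). Li et al. (2024) bound the error of neural networks trained to detect a change. We transfer a localization guarantee for a known mechanism to the case of a latent one.

**Meta-learning.** Kong et al. (2020) and Jain et al. (2023) learn mixtures of linear regressions from batches. The latter treat each frequent component without separation, by fitting one model per sampled batch and selecting from the list at test time. We borrow that outline. Their algorithms run in polynomial time but are specific to linear models. Riou et al. (2023) prove PAC-Bayes bounds for mixture priors, with a $(\log K)/k$ term and a meta-level term of order $K\cdot\text{dimension}\cdot(\log N)/N$.

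**In-context learning.** Bai et al. (2023) study in-context algorithm selection. Wakayama & Suzuki (2026) bound the prefix-averaged Bayes gap under a Hölder condition, with estimation error $\tilde O(\text{width}/(Np)+1/N)$. Jeon et al. (2024) obtain terms of order $\text{capacity}/(Np)$ and $(\log K)/p$ for the position-averaged log-loss of a correctly specified Bayesian learner. The shape of our rate thus has a precedent in their work. Ching et al. (2026) and Shi et al. (2026) give recent mean-squared-error bounds for regression. Each of these results controls one expected loss. Theorem 4.3 controls all tail probabilities at once, against an arbitrary algorithm that is told the latent types.

**Tools.** Our weight update is Soft-Bayes (Orseau et al., 2017), with expert-specific rates as in Gaillard et al. (2014). Koolen et al. (2012) use the related specialist construction for multitask learning. We drive the update with ranks of residual quantiles, calibrated in the spirit of Vovk & Wang (2021). This avoids a union bound over radii, and hence any dependence on $T$.

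Intersecting confidence sets follows Lepski (1990) and Devroye et al. (2016). Yang & Kuchibhotla (2021) select the shortest conformal interval at one level. Appendix B uses progressive mixtures (Catoni, 2004). Appendix C combines least-quantile fitting (Rousseeuw, 1984) with the majority-of-three argument of Aden-Ali et al. (2024), which Høgsgaard et al. (2026) adapted to medians.

## 3 IN-CONTEXT CHANGE-POINT LOCALIZATION FRAMEWORK

### 3.1 Task and Prompt Formulation

A task is a pair $(X,\tau)$. The sequence $X$ lies in an arbitrary measurable space, and the label $\tau$ lies in one of two metric spaces $(\mathcal Y,d)$.

- *One change point.* Here $\mathcal Y=[0,T]$ and $d(u,v)=|u-v|$.
- *Any number of change points, possibly zero.* Here $\mathcal Y$ consists of the subsets of $\{1,\dots,T-1\}$. For sorted sets of equal size, $d(u,v)=\max_j|u_j-v_j|$, with $d(\emptyset,\emptyset)=0$. For unequal sizes, $d(u,v)=T$.

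**Definition 3.1 (Prompts).** A prompt has latent type $i\in\{1,\dots,K\}$ with probability $\alpha_i>0$. Given type $i$, its tasks are i.i.d. with law $Q_i$. Pretraining observes $N$ independent prompts of $p+1$ tasks, with hidden types $I_1,\dots,I_N$. An independent test prompt has type $I$, a context $\mathcal C_k$ of $k\in\{1,\dots,p\}$ tasks, and a query $(X,\tau)$ whose label is hidden.

This is the model of Anonymous (2027). We place no condition on the laws $Q_i$. All algorithms, selections and suprema are taken to be measurable. The symbols $C,c$ denote positive absolute constants.

A *localizer* $g$ maps sequences to $\mathcal Y$. Its miss probability at radius $r$ is

$$e_i(g,r)=Q_i\{d(g(X),\tau)>r\}.$$

For a block $B$ of $m$ tasks, let $q_l(g,B)$ be the $l$-th largest of the residuals $d(g(X),\tau)$ on $B$. Then

$$q_l(g,B)\le r\iff\text{fewer than $l$ residuals exceed }r.\tag{2}$$

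Write $\Lambda_m=\{1,2,4,\dots\}\cap[1,m]$.

### 3.2 Transformer Architecture

**Definition 3.2 (Nested-ball decoder).** Fix an ordered list of localizers $g_1,\dots,g_H$, called heads. For $l\in\Lambda_k$, let $a_l$ minimize $q_l(g_a,\mathcal C_k)$ over $a\le\min(2^l,H)$. Let $\mathcal B_l$ be the closed ball with center $g_{a_l}(X)$ and radius $q_l(g_{a_l},\mathcal C_k)$. Intersect $\mathcal B_1,\mathcal B_2,\mathcal B_4,\dots$ in this order for as long as the intersection is nonempty. The prediction $\hat\tau$ is any point of the last nonempty intersection.

For integer-valued heads and labels, this predictor has the uniform-attention form of Anonymous (2027). The sequence encoder is $(g_1,\dots,g_H)$, and the task features are one-hot encodings of the residuals. Mean pooling gives the residual histograms, which together with $k$ determine every $q_l$. The feature map and decoder have finitely many possible inputs, so ReLU networks represent them exactly.

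### 3.3 Training Setup

Let $A_1,\dots,A_J$ be arbitrary algorithms that map a list of solved tasks to a localizer. For example, they may train Transformers of different sizes by gradient descent with fixed seeds. We build one list of heads for each context length $k$.

**Definition 3.3 (Rank-weighted pretraining).** Fix $N_0\in\{1,\dots,N\}$ and set $b=\lceil k/2\rceil$. Split prompt $n$ into a validation block $B_n$ of $b$ tasks and a fitting block $D_n$ of $p+1-b\ge(p+1)/2$ tasks.

1. **Candidates.** For $a=(j,S)$ with $j\le J$ and $\emptyset\ne S\subseteq\{1,\dots,N\}$, let $h_a$ be the output of $A_j$ on the pooled blocks $(D_n)_{n\in S}$. With $s=|S|$, put
$$\eta_a=\frac sN,\qquad w_1(a)=\left[j(j+1)\,s(s+1)\binom Ns\right]^{-1}.$$

2. **Weights.** For $n=1,\dots,N$, let $\nu_n$ be the probability distribution proportional to $\eta_aw_n(a)$. For $l\in\Lambda_b$, let $r_{n,l}$ be the smallest $r$ with $\nu_n\{a:q_l(h_a,B_n)\le r\}\ge2^{-l}$. With $\max\emptyset=0$, define
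$$U_n(a)=\max\{l\in\Lambda_b:q_l(h_a,B_n)<r_{n,l}\},\qquad\lambda_n(a)=2^{U_n(a)/2-1}.$$
Then update
$$w_{n+1}(a)=w_n(a)\{1-\eta_a+\eta_a\lambda_n(a)\}.\tag{3}$$

3. **Heads.** For each $n$ and $l\in\Lambda_b$, draw $a$ from $\nu_n$ conditioned on $q_l(h_a,B_n)\le r_{n,l}$. Set $g_{n,l}=h_a$.

4. **Ordering.** Draw an independent uniform permutation $\sigma$ of $\{1,\dots,N\}$. Keep the heads $g_{\sigma(t),l}$ with $t\le N_0$, ordered by $\max(t,l)$.

The procedure does not use $K$, the prior or a target radius. It keeps at most $N_0(1+\log_2k)$ heads, and $g_{\sigma(t),l}$ has position at most $t^2l^2$.

### 3.4 The Type-Informed Oracle

Let $S_i=\{n:I_n=i\}$ and $N_i=|S_i|$. An oracle that knew every type could use $h_{(j,S_i)}$, which is trained on at least half of all type-$i$ pretraining tasks. Our benchmark is

$$\mathcal O_i(r)=\mathbb E\left[\mathbf 1\{N_i\ge1\}\min_{j\le J}\left\{e_i(h_{(j,S_i)},r)+\frac{\log j}{k}\right\}\right].$$

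The oracle may choose a different algorithm for each type, radius and training sample.

The posterior mean targeted by (1) cannot serve as the benchmark for absolute localization. Let $\tau$ be uniform on two points at distance $T/2$, and let $X$ report the wrong one with probability $\varepsilon_T\to0$. Reading off $X$ is exact with probability tending to one. The posterior mean always errs by at least $\varepsilon_TT/2$, and $\varepsilon_T$ may vanish arbitrarily slowly.

## 4 RISK ANALYSIS

### 4.1 Pretraining-Stage Error

We first show that a typical pretraining prompt yields a head nearly as good as the oracle's.

**Theorem 4.1 (Quality of the heads).** Fix $i$ and $r\ge0$, and let $\xi_n=\min_{l\in\Lambda_b}\{e_i(g_{n,l},r)+l/b\}$. Then

$$\mathbb E\left[\frac{\mathbf 1\{N_i\ge1\}}{N_i}\sum_{n\in S_i}\xi_n\right]\le C\left\{\mathcal O_i(r)+\frac{\log(e/\alpha_i)}k\right\}.$$

Naming the set $S_i$ costs about $N_i\log(e/\alpha_i)$ nats. The update (3) spreads this cost over the $N_i$ validation blocks of type $i$. This is why the capacity of the algorithms does not appear.

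### 4.2 Inference-Stage Error

**Theorem 4.2 (Selection at every radius).** For any fixed heads, every $i$ and every $r\ge0$, the decoder of Definition 3.2 satisfies

$$\Pr\{d(\hat\tau,\tau)>2r\mid I=i\}\le\min_{a\le H}\left\{24\,e_i(g_a,r)+\frac{25+24\log_2a}{k}\right\}.$$

### 4.3 Overall Risk

**Theorem 4.3 (Main result).** Under Definition 3.1, the predictor of Definitions 3.2 and 3.3 satisfies, for every type $i$ and every $r\ge0$,

$$\boxed{\;\Pr\{d(\hat\tau,\tau)>2r\mid I=i\}\le C\,\mathcal O_i(r)+C\,\frac{\log(e/\alpha_i)}{k}+(1-\alpha_i)^{N_0}.\;}\tag{4}$$

The probability is over pretraining and the test prompt.

One predictor satisfies all these inequalities, so different mechanisms may be localized at different scales. Because (4) is conditional on the type, it remains valid if the type frequencies change at test time. For set-valued labels and $2r<T$, the event $d(\hat\tau,\tau)\le2r$ says that the number of changes is correct and each is located within $2r$.

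From now on we consider one change point. For the loss in (1), a variant has leading constant one. Write $R_i(g)=\mathbb E_{Q_i}(g(X)-\tau)^2/T^2$.

**Theorem 4.4 (Squared loss).** For any algorithm $A_1$, the predictor $\tilde\tau$ constructed in Appendix B satisfies, for every $i$,

$$\mathbb E\left[\frac{(\tilde\tau-\tau)^2}{T^2}\,\Big|\,I=i\right]\le\mathbb E\big[\mathbf 1\{N_i\ge1\}R_i(h_{(1,S_i)})\big]+\frac{24+12\log(1/\alpha_i)}k+(1-\alpha_i)^{N_0}.$$

To compare with (1), let $\{M_\theta\}$ be a class of $[0,T]$-valued predictors that use $p$ demonstrations. Suppose that some member satisfies

$$\mathbb E\{M_\theta(\mathcal C_p,X)-\mathbb E[\tau\mid\mathcal C_p,X]\}^2/T^2=O(\varepsilon_{\rm app}^2).\tag{5}$$

Assumptions 3.5 and 4.1 of Anonymous (2027) imply (5) by the triangle inequality. Freezing the context gives the query-only class $\mathcal H=\{M_\theta(\mathcal C,\cdot):\theta,\mathcal C\}$.

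**Corollary 4.5.** Assume (5), and let $\mathcal H$ have pseudo-dimension at most $V\ge1$. If $A_1$ is least squares over $\mathcal H$ and $N_0=N$, then

$$\mathbb E\frac{(\tilde\tau-\tau)^2}{T^2}\le\sum_i\alpha_i\mathcal R_T(\mathcal F_i)+O(\varepsilon_{\rm app}^2)+C\left\{\frac{KV\log(eNp)}{Np}+\frac KN+\frac{\log(eK)}k\right\}.\tag{6}$$

Moreover, suppose $\tilde\tau$ and any other $[0,T]$-valued predictor are both trained on $\lceil N/2\rceil$ prompts. A mixture of the two, fitted on the remaining prompts, has risk at most the smaller of their risks plus $3/N$.

Here $V$ measures only the query-only network, whereas $V_{\rm blk}$ measures the loss of the whole model. For well-separated types, the exponential term in (1) can be smaller than $\log(eK)/k$. The last assertion covers that case: one predictor attains the minimum of (1) and (6), up to the constants in the remainders.

### 4.4 Minimax Rates and Absolute Localization

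Let $\mathcal H$ be any class of integer-valued localizers with pseudo-dimension at most $V\ge1$. Rounding a real-valued class does not increase its pseudo-dimension. Define

$$\Psi(\alpha)=\min\left\{1,\ \frac{\log(e/\alpha)}k+\frac V{\alpha Np}+(1-\alpha)^N\right\}.$$

**Theorem 4.6 (Optimal rate and radius).**

(a) There are algorithms $A_j$, depending only on $\mathcal H$ and $k$, such that with $N_0=N$, for all $i$ and $r\ge0$,
$$\Pr\{|\hat\tau-\tau|>2r\mid I=i\}\le C\Big\{\inf_{h\in\mathcal H}e_i(h,r)+\Psi(\alpha_i)\Big\}.\tag{7}$$

(b) Let $K\ge2$, $\alpha_i=1/K$, $V\ge k$ and $T\ge8$. There is a class $\mathcal H$ of pseudo-dimension $V$ with the following property. For every procedure, there is a problem in which each type has an error-free localizer in $\mathcal H$, yet
$$\Pr\{|\hat\tau-\tau|>T/8\}\ge c\,\Psi(1/K).$$

(c) No procedure satisfies (7) on all problems with $2r$ replaced by $\gamma r$, for any $0\le\gamma<2$ and any constant $C$.

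The condition $V\ge k$ says that the capacity of the class is at least the number of demonstrations. Parts (a) and (b) immediately give the following.

**Corollary 4.7 (Localization at the oracle's rate).** Consider a sequence of problems in which

$$\log(e/\alpha_i)=o(k),\qquad\alpha_iN\to\infty,\qquad V=o(\alpha_iNp).\tag{8}$$

If some sequence of localizers in $\mathcal H$ has error $O_P(r_{i,T})$ under $Q_i$, then $\hat\tau-\tau=O_P(r_{i,T})$ given $I=i$. The same holds for $o_P$. In the setting of Theorem 4.6(b), each condition in (8) is necessary for any procedure to guarantee even $\hat\tau-\tau=o_P(T)$.

In particular, when $K$ is fixed with equal prior masses and $p\ge V$, both $N$ and $k$ may grow arbitrarily slowly.

**Fixed context length.** The length-$k$ prefixes of the pretraining prompts, with their queries, can themselves be viewed as $N$ i.i.d. tasks of a single type. For $N\ge3$, use $\lfloor N/2\rfloor+1$ of them as one pretraining prompt and the rest as the context. For any class $\mathcal M$ of integer-valued $k$-shot predictors with pseudo-dimension at most $V'\ge1$, inequality (7) then gives

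$$\Pr\{|\hat\tau-\tau|>2r\}\le C\Big\{\inf_{M\in\mathcal M}\Pr\{|M(\mathcal C_k,X)-\tau|>r\}+V'/N\Big\}\quad\text{for all }r\ge0.$$

So $k$ need not grow when the class can already recognize the type.

## 5 THE GAUSSIAN SIMULATION MODEL

The simulations of Anonymous (2027, Appendix A.1) use independent Gaussian observations in $\mathbb R^5$, with $\tau/T\in[0.2,0.8]$. The mean follows one of nine linear, quadratic or exponential trends. Three equally likely mechanisms change the mean, the variance or the correlation by an amount drawn from a fixed finite grid. We treat this model analytically.

**Proposition 5.1.** For this model there is an explicit class $\mathcal H$ such that, for every $i$ and $r\ge0$,

$$\Pr\{|\hat\tau-\tau|>r\mid I=i\}\le C\left\{e^{-cr}+\frac1k+\frac{\log T}{Np}+(2/3)^N\right\}.$$

Hence $\hat\tau-\tau=O_P(1)$ whenever $k\to\infty$, $N\to\infty$ and $Np/\log T\to\infty$.

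## 6 CONCLUSION

Up to constants, not knowing the change mechanism adds $\log(e/\alpha_i)/k$ to the miss probability at every radius, provided the mechanism occurs in pretraining. This turns relative consistency into localization at the oracle's rate.

The results are statistical and concern a new pretraining rule, not the least-squares rule behind (1). The final model has few heads, but pretraining fits $J(2^N-1)$ candidates. Finding an efficient version remains open.

**Appendix organization.** Appendix A proves the main result. Appendix B treats squared loss, Appendix C the minimax statements, and Appendix D the Gaussian model.

## A ANALYSIS AT EVERY RADIUS

### A.1 Two Lemmas

The first lemma is a PAC-Bayes change of measure for residual quantiles.

**Lemma A.1 (Coverage after selection).** Let $B$ consist of $m$ i.i.d. tasks from $Q_i$, and fix a finite family of localizers $(g_a)$. For each $l\in\Lambda_m$, let $\pi_l$ be a fixed distribution on the family, and let $\hat\pi_l\le2^l\pi_l$ be a distribution that may depend on $B$. There are variables $Y_l\ge0$ with $\sum_l\mathbb EY_l\le1$ such that

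$$\sum_a\hat\pi_l(a)\,e_i\big(g_a,q_l(g_a,B)\big)\le\frac{6l+Y_l}{m}\qquad(l\in\Lambda_m).$$

*Proof.* Fix $l$ and put $\beta_a=e_i(g_a,q_l(g_a,B))$. Let $F$ be the distribution function of the residual of $g_a$. Represent its residuals as $F^{-1}(1-W_t)$, with $W_t$ independent and uniform on $(0,1)$. Since $F(F^{-1}(u))\ge u$, we have $\beta_a\le W_{(l)}$, the $l$-th smallest $W_t$.

The Beta moments satisfy $\mathbb EW_{(l)}^s\le l(l+1)\cdots(l+s-1)/m^s$. Hence

$$\mathbb Ee^{m\beta_a/2}\le\sum_{s\ge0}\binom{l+s-1}{s}2^{-s}=2^l.$$

Let $G_l=m\sum_a\hat\pi_l(a)\beta_a$. Jensen's inequality gives $e^{G_l/2}\le2^l\sum_a\pi_l(a)e^{m\beta_a/2}$, so $\mathbb Ee^{G_l/2}\le4^l$. Set $Y_l=(G_l-6l)_+$. Since $x_+\le e^{x/2}$, we get $\mathbb EY_l\le(4e^{-3})^l\le4^{-l}$. □

**Lemma A.2 (Scores on any subset).** Run (3) with any positive scores satisfying $\sum_a\nu_n(a)\lambda_n(a)\le1$. Then every candidate $a=(j,S)$ satisfies

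$$\frac1{|S|}\sum_{n\in S}\log\lambda_n(a)\le4+2\log\frac{jN}{|S|}.$$

*Proof.* The initial weights sum to at most one. In round $n$, their sum changes by

$$\Big(\sum_a\eta_aw_n(a)\Big)\Big(\sum_a\nu_n(a)\lambda_n(a)-1\Big)\le0.$$

Put $s=|S|$. The factor in (3) is at least $\eta_a\lambda_n(a)$ for $n\in S$, and at least $1-\eta_a$ otherwise. Since $(1-s/N)^{N-s}\ge e^{-s}$,

$$1\ge w_{N+1}(a)\ge w_1(a)\,e^{-s}(s/N)^s\prod_{n\in S}\lambda_n(a).$$

The bounds $j(j+1)\le2j^2$, $s(s+1)\le e^s$ and $\binom Ns\le(eN/s)^s$ give $-\log w_1(a)\le2\log j+3s+s\log(N/s)$. Take logarithms in the display and divide by $s$. □

We also need two facts about the types. First, $N_i$ is binomial, so $\mathbb E(N_i+1)^{-1}\le\{(N+1)\alpha_i\}^{-1}$. For $N_i\ge1$ we have $N/N_i\le2(N+1)/(N_i+1)$. With Jensen's inequality, this gives

$$\mathbb E\frac{\mathbf 1\{N_i\ge1\}}{N_i}\le\frac2{\alpha_iN},\qquad\mathbb E\Big[\mathbf 1\{N_i\ge1\}\log\frac N{N_i}\Big]\le\log\frac2{\alpha_i}.\tag{9}$$

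Second, let $t_*$ be the first $t$ with $\sigma(t)\in S_i$, or $\infty$ if there is none. The permuted types are i.i.d., so comparison with a geometric variable of mean $1/\alpha_i$ gives

$$\Pr(t_*>N_0)=(1-\alpha_i)^{N_0},\qquad\mathbb E[\mathbf 1\{t_*\le N_0\}\log t_*]\le\log(1/\alpha_i).\tag{10}$$

Given the data, the sampled heads and a finite value of $t_*$, the index $\sigma(t_*)$ is uniform on $S_i$.

### A.2 Proof of Theorem 4.1

Condition on the types and all fitting blocks, with $N_i\ge1$. The candidates are now fixed. Let $j$ attain the minimum in $\mathcal O_i(r)$, and put $a_*=(j,S_i)$ and $\epsilon=e_i(h_{a_*},r)$.

**Step 1: The rank scores are admissible.** By minimality of $r_{n,l}$, we have $\nu_n\{U_n=l\}\le2^{-l}$. Therefore

$$\sum_a\nu_n(a)2^{U_n(a)/2}\le1+\sum_{l\in\Lambda_b}(2^{-l/2}-2^{-l})\le1+2^{-1/2}<2,$$

because the sum over $l$ telescopes. Lemma A.2 applies and yields

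$$\frac1{N_i}\sum_{n\in S_i}U_n(a_*)\le14+6\log(jN/N_i).\tag{11}$$

**Step 2: One level has radius at most $r$.** Fix $n\in S_i$. Let $M_n$ count the residuals of $h_{a_*}$ on $B_n$ that exceed $r$, so that $\mathbb EM_n=b\epsilon$. Let $l_n$ be the smallest of $1,2,4,\dots$ that exceeds both $M_n$ and $U_n(a_*)$. Then

$$l_n\le1+2M_n+2U_n(a_*).\tag{12}$$

If $l_n\le b$, the definition of $U_n$ and (2) give

$$r_{n,l_n}\le q_{l_n}(h_{a_*},B_n)\le r.$$

Every candidate $a$ that can be drawn as $g_{n,l_n}$ therefore satisfies $e_i(h_a,r)\le e_i(h_a,q_{l_n}(h_a,B_n))$.

**Step 3: The sampled head generalizes.** Given $B_1,\dots,B_{n-1}$, the distribution $\nu_n$ is fixed and $B_n$ is i.i.d. from $Q_i$. The distribution used to draw $g_{n,l}$ is at most $2^l\nu_n$. Apply Lemma A.1 and put $Y^{(n)}=\sum_lY_l$. Averaging over the draw of the heads gives

$$\mathbb E[\xi_n\mid B_1,\dots,B_N]\le(7l_n+Y^{(n)})/b.$$

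This also holds when $l_n>b$, since $\xi_n\le2$. By (11) and (12),

$$\mathbb E\Big[\frac1{N_i}\sum_{n\in S_i}\xi_n\Big]\le14\epsilon+\frac{204+84\log(jN/N_i)}b.$$

Remove the conditioning using (9) and $b\ge k/2$. □

### A.3 Proof of Theorem 4.2

Apply Lemma A.1 to $\mathcal C_k$. Take $\pi_l$ uniform on the first $\min(2^l,H)$ heads and $\hat\pi_l$ the point mass at $a_l$. Given $I=i$, the query is independent of the context, so

$$\Pr(\tau\notin\mathcal B_l\mid\mathcal C_k,I=i)\le(6l+Y_l)/k.$$

Fix $a$, and let $M$ count the context residuals of $g_a$ that exceed $r$. Let $l_*$ be the smallest power of two with $l_*\ge\max(M+1,\log_2a)$. It depends only on the context, and $l_*\le2(M+1+\log_2a)$.

Suppose $l_*\le k$. Head $a$ is eligible at level $l_*$, so by (2) the ball $\mathcal B_{l_*}$ has radius at most $r$. If $\tau\in\mathcal B_l$ for all $l\le l_*$, the decoder reaches level $l_*$. Then $\hat\tau$ and $\tau$ both lie in $\mathcal B_{l_*}$, and $d(\hat\tau,\tau)\le2r$. A union bound over these dyadic levels gives

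$$\Pr\{d(\hat\tau,\tau)>2r\mid\mathcal C_k,I=i\}\le\Big(12l_*+\sum_lY_l\Big)\Big/k.$$

This is trivially true when $l_*>k$. Take expectations, using $\mathbb EM=k\,e_i(g_a,r)$. □

### A.4 Proof of Theorem 4.3

Condition on pretraining. If $t_*\le N_0$, the head $g_{\sigma(t_*),l}$ has position at most $t_*^2l^2$. Since $\log_2l\le l$ and $b\le k$, Theorem 4.2 bounds the conditional miss probability by

$$C\{\xi_{\sigma(t_*)}+(\log t_*)/k\}.$$

If $t_*>N_0$, bound it by one. Because $\sigma(t_*)$ is conditionally uniform on $S_i$, Theorem 4.1 and (10) give (4). □

## B SQUARED-LOSS ANALYSIS

### B.1 Progressive Mixtures

Take localizers $(g_a)$, a prior $\pi$ and tasks $(X_t,\tau_t)$. Write $\ell_t(g)=(g(X_t)-\tau_t)^2/T^2$, and set

$$\pi^t(a)\propto\pi(a)\exp\Big(-\tfrac12\sum_{s<t}\ell_s(g_a)\Big),\qquad\bar g_t=\sum_a\pi^t(a)g_a.$$

The function $e^{-x^2/2}$ is concave on $[-1,1]$. Hence $\ell_t(\bar g_t)\le-2\log\sum_a\pi^t(a)e^{-\ell_t(g_a)/2}$. These bounds telescope to

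$$\sum_{t\le m}\ell_t(\bar g_t)\le-2\log\sum_a\pi(a)\exp\Big(-\tfrac12\sum_{t\le m}\ell_t(g_a)\Big).\tag{13}$$

Given $m$ i.i.d. tasks, the *progressive mixture* is the average of $\bar g_1,\dots,\bar g_{m+1}$. Let $R$ denote normalized squared risk under their law. Apply (13) with one additional independent task. Since $\bar g_t$ is independent of task $t$ and $R$ is convex, the mixture has expected risk at most

$$\min_a\Big\{R(g_a)+\frac{2\log(1/\pi(a))}{m+1}\Big\}.\tag{14}$$

### B.2 Proof of Theorem 4.4

**Step 1: Construction.** Use the candidates of Definition 3.3 with $J=1$. Let $L_n(a)$ be the total loss of $h_a$ on $B_n$, and run (3) with

$$\lambda_n(a)=e^{-L_n(a)/2}\Big/\sum_{a'}\nu_n(a')e^{-L_n(a')/2}.$$

On $B_n$, form $\pi^1,\dots,\pi^b$ from the prior $\nu_n$. Draw $a_t\sim\pi^t$ independently and put $g_n=b^{-1}\sum_th_{a_t}$. At test time, $\tilde\tau$ is the progressive mixture on $\mathcal C_k$ of the heads $(g_{\sigma(t)})_{t\le N_0}$, with prior proportional to $1/\{t(t+1)\}$.

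**Step 2: The heads.** Condition as in Appendix A.2, put $a_*=(1,S_i)$, and take $n\in S_i$. Sampling the $a_t$ adds variance at most $1/(4b)$ to $g_n(x)/T$. Convexity and (13) then give

$$\mathbb ER_i(g_n)\le\frac1b\sum_{t\le b}\mathbb E\ell_t(\bar g_t)+\frac1{4b}\le R_i(h_{a_*})+\frac{2\,\mathbb E\log\lambda_n(a_*)+1/4}{b}.$$

Average over $S_i$, apply Lemma A.2, and remove the conditioning with (9). The last fraction contributes at most $\{22.1+8\log(1/\alpha_i)\}/k$.

**Step 3: The test prompt.** On $\{t_*\le N_0\}$, apply (14) to the head $g_{\sigma(t_*)}$. By (10), this adds at most $\{2\log2+4\log(1/\alpha_i)\}/k$. The complementary event contributes at most $(1-\alpha_i)^{N_0}$. □

### B.3 Proof of Corollary 4.5

Let $\mu_i(x)=\mathbb E_{Q_i}[\tau\mid X=x]$. By Györfi et al. (2002, Theorem 11.5), least squares on $n$ i.i.d. tasks, over a $[0,T]$-valued class of pseudo-dimension at most $V$, satisfies

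$$\mathbb ER_i(\hat h)\le R_i(\mu_i)+2\inf_{h\in\mathcal H}\{R_i(h)-R_i(\mu_i)\}+CV\log(en)/n.\tag{15}$$

Put $R^*=\sum_i\alpha_iR_i(\mu_i)$. A Bayes risk is at most the corresponding minimax risk, so $R^*\le\sum_i\alpha_i\mathcal R_T(\mathcal F_i)$.

Apply (14) to $\mu_1,\dots,\mu_K$ with the uniform prior. It shows that the $p$-shot Bayes risk is at most $R^*+2(\log K)/(p+1)$.

Given the type, the context and query are independent. So the risk of any $M_\theta$ is at least $\sum_i\alpha_i\inf_{\mathcal H}R_i$. Together with (5), this gives

$$\sum_i\alpha_i\inf_{h\in\mathcal H}R_i(h)-R^*\le O(\varepsilon_{\rm app}^2)+2(\log K)/(p+1).$$

Insert (15) into Theorem 4.4, with $N_ip/2\le n\le Np$, and average over $i$. Then (9) and $\sum_i\alpha_i(1-\alpha_i)^N\le K/N$ prove (6).

For the last assertion, view the remaining $\lfloor N/2\rfloor$ length-$k$ prompts as i.i.d. tasks. By (14), mixing two predictors costs $2\log2/(\lfloor N/2\rfloor+1)\le3/N$. □

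## C MINIMAX ANALYSIS

### C.1 Proof of Theorem 4.6(a)

**Step 1: The algorithms.** Given $n\ge3$ tasks, form three disjoint parts of size $m=\lfloor n/3\rfloor\ge n/5$. For $u\in\{1,\dots,k\}$, let $f_{s,u}$ minimize $q_{\lceil um/k\rceil}$ over $\mathcal H$ on part $s$. There is one algorithm for each triple $(u_1,u_2,u_3)$. It returns the pointwise median of $f_{1,u_1},f_{2,u_2},f_{3,u_3}$. Order the triples by their maximum, so that the index satisfies $j\le(\max_su_s)^3$. For $n<3$, return any localizer.

Fix $r$ and $h\in\mathcal H$, and put $\epsilon=e_i(h,r)$. Let $M_s$ count the misses of $h$ at radius $r$ on part $s$. Choose the smallest $u_s$ with $\lceil u_sm/k\rceil>M_s$, or $u_s=k$ if $M_s=m$. This data-dependent choice is allowed because the minimum in $\mathcal O_i(r)$ is inside the expectation.

In both cases $u_s\le1+kM_s/m$, so $\mathbb E\log j\le9(1+k\epsilon)$. By (2), the localizer $f_s:=f_{s,u_s}$ has at most $M_s+m/k$ misses on its own part. The localizers $f_1,f_2,f_3$ are i.i.d.

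**Step 2: A bound on every region.** Write $Q=Q_i$, and let $\hat Q$ be the empirical law of the first part. Let $F_g=\{(x,\tau):|g(x)-\tau|>r\}$. Apply Sauer's lemma to each of the two one-sided events. It shows that the sets $F_g$, $g\in\mathcal H$, have at most $\{e(1+s/V)\}^{2V}$ traces on any $s$ points.

Fix a measurable set $G$ of tasks. For an independent copy $\hat Q'$, write $\hat Q'-3\hat Q=2(\hat Q'-\hat Q)-(\hat Q'+\hat Q)$. Symmetrization with independent signs $\zeta_t$ gives

$$\mathbb E\sup_g(Q-3\hat Q)(F_g\cap G)\le\frac2m\,\mathbb E\sup_g\sum_{t\le m}(2\zeta_t-1)\mathbf 1\{(X_t,\tau_t)\in F_g\cap G\}.$$

Since $\mathbb Ee^{(2\zeta_t-1)/2}\le1$, the expectation of the last supremum over the signs is at most twice the logarithm of the number of traces. Only sample points in $G$ matter, and their expected number is $mQ(G)$. By Jensen's inequality,

$$\mathbb EQ(F_{f_1}\cap G)\le3\Big(\epsilon+\frac1k\Big)+\frac{8V}m\Big\{1+\log\Big(1+\frac{mQ(G)}V\Big)\Big\}.\tag{16}$$

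**Step 3: The median.** Let $v(z)=\Pr(z\in F_{f_1})$ and $\delta=\epsilon+1/k+V/m$. For $y\in(0,1)$, take $G=\{v>y\}$ and $x=Q(G)/\delta$. The left side of (16) is at least $yQ(G)$. Since $w\log(1+Q(G)/w)$ is nondecreasing in $w$, we obtain

$$yx\le8+8\log(1+x)\le8+24x^{1/3}.$$

Whether $x\ge1$ or $x<1$, it follows that $x\le(32/y)^{3/2}$. Hence

$$\int v^2\,dQ=\int_0^12y\,Q(v>y)\,dy\le C\delta.$$

The median misses only if at least two of $f_1,f_2,f_3$ miss. By independence, its expected miss probability is at most $3\int v^2dQ$.

Given the types, the expected minimum in $\mathcal O_i(r)$ is therefore at most $C(\epsilon+1/k+V/n)$. This is trivially true for $n<3$ as well. Now use $n\ge N_ip/2$, (9) and Theorem 4.3, and take the infimum over $h$. □

### C.2 Proof of Theorem 4.6(b)

Let $t_0=\lceil T/4\rceil$ and $t_1=\lfloor3T/4\rfloor$, so that $t_1-t_0>T/4$. For a tag $z\in\{0,\dots,V\}$, define the sequence

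$$X_t=(z,\ \mathbf 1\{t>t_0\},\ \mathbf 1\{t>t_1\}).$$

A mechanism is a map $y$ from tags to $\{0,1\}$ with $y(0)=0$. It decides which jump is the structural change by setting $\tau=t_{y(z)}$. Let $\mathcal H$ consist of these $2^V$ rules. Its pseudo-dimension is $V$, and every mechanism has an exact localizer.

Whenever $y(z)$ is conditionally a fair coin, any estimate errs by more than $T/8$ with probability at least $1/2$. In each construction below, tag $0$ receives the unassigned probability.

**Step 1: The context term.** Let $s=\min(\lfloor\log_2K\rfloor,k)\le V$, and give each of the tags $1,\dots,s$ probability $1/(2k)$. Assign each of their $2^s$ labelings to $\lfloor K/2^s\rfloor$ types, and define the remaining types arbitrarily.

With probability at least $1/2$, the test type is one of the assigned types. Given this event, its labeling is uniform and independent of pretraining. The query tag is nonzero and absent from the context with probability at least $s/(4k)$. The error probability is thus at least $s/(16k)$.

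**Step 2: The pretraining terms.** Draw the $K$ labelings independently and uniformly, and give each nonzero tag probability $u\le1/(2V)$. There are $n=k+(p+1)N_I$ observed tasks of the test type. If the query tag is nonzero and occurs in none of them, its label is a fair coin, even given all the types. So the error probability, averaged over the labelings, is at least

$$\tfrac12Vu\,\mathbb E(1-u)^n.$$

First take $u=1/(2V)$ and restrict to $N_I=0$. Since $k\le V$, the bound is at least $\frac18(1-1/K)^N$.

Next take $u=1/\{2V+2(p+1)N/K\}$. Then $u\,\mathbb En\le1/2$, so Bernoulli's inequality makes the bound at least

$$Vu/4\ge\tfrac1{24}\min\{1,KV/(Np)\}.$$

In each case some fixed labelings do at least as badly as the average. The largest of the three lower bounds is at least $c\Psi(1/K)$. □

### C.3 Proof of Theorem 4.6(c)

Suppose (7) held with $\gamma r$ and some $C\ge1$. Take one type and a constant sequence $X$. Let $\tau=1$ with probability $1-\epsilon$ and $\tau=3$ otherwise, where $\epsilon=1/(8C)$. Let $\mathcal H$ consist of the constants $1$ and $2$. Choose $N,p,k$ so that $C\Psi(1)\le\epsilon/4$.

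Any prediction is independent of $\tau$. Put $u=\Pr(\hat\tau=1)$. At $r=1$ the constant $2$ never misses, so $u\epsilon\le\epsilon/4$. At $r=0$, comparison with the constant $1$ gives

$$\tfrac34\cdot\tfrac78\le(1-u)(1-\epsilon)\le\tfrac18+\tfrac1{32},$$

which is a contradiction. □

## D PROOF OF PROPOSITION 5.1

**Step 1: The class.** Within a type, the trend and the change together form a nuisance parameter $u$ with at most $54$ values. Let $\psi_s(X)$ list the monomials of degree at most two in the coordinates of $X_s$ and the three trend profiles at time $s$. The log-likelihood of $(u,t)$ has the form

$$\sum_{s\le t}\langle\theta_u,\psi_s(X)\rangle+\sum_{s>t}\langle\theta'_u,\psi_s(X)\rangle.$$

Let $\mathcal H$ contain the rules that maximize such a score over $u$ and integers $t\in[0.2T,0.8T]$, and return the smallest maximizing $t$. The coefficients are free, and their number $W$ is an absolute constant.

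On $n$ sequences, the outputs are determined by the signs of at most $n(54T)^2$ linear forms in the coefficients. These forms have at most $(CnT^2)^W$ sign patterns. Shattering requires $2^n\le(CnT^2)^W$, so $V\le C\log T$.

**Step 2: The oracle.** The class contains the maximum-likelihood localizer $h_i$ of each type. By Markov's inequality, $(u,t)$ scores at least as high as the truth with probability at most the Hellinger affinity of the two laws. This affinity is a product over time. The covariances range over a fixed finite set of positive-definite matrices, so each factor is at most

$$\exp\big(-c\|\text{difference of means}\|^2-c\,\mathbf 1\{\text{covariances differ}\}\big).$$

For variance and correlation changes, the covariances differ at each of the $|t-\tau|$ times between $t$ and $\tau$. For mean changes with the same trend, the means differ by a fixed positive amount at those times.

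If the trends differ, use the first $\lfloor0.2T\rfloor$ observations. The functions $1,x,x^2,e^{2x}$ are linearly independent on $[0,0.2]$. By Riemann approximation, the squared mean differences there sum to at least $cT$ for large $T$.

In every case the affinity is at most $e^{-c|t-\tau|}$. Summing over $(u,t)$ gives $e_i(h_i,r)\le Ce^{-cr}$, and enlarging $C$ covers bounded $T$. Apply (7) with $\alpha_i=1/3$ and radius $r/2$. □
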